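# Approximating Spanning Trees with Weighted Inner Nodes within ln Δ + 1.58, and within 1.74 in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a spanning tree that minimizes the weight of its edges plus the weight of its inner (non-leaf) nodes, where all weights are nonnegative. Li, Wang, Fleischer, Ge and Zhu obtained the approximation factors $2(H_n-1)$ and $\Delta-1$ for graphs with $n$ nodes and maximum degree $\Delta$, and $3.106$ for metric edge weights. We improve these bounds with deterministic polynomial time algorithms. For general graphs we obtain the factor $1+H_{\Delta-2}+\epsilon$, and hence $\ln(\Delta-1)+1.58$. The leading constant is optimal unless $P=NP$. For complete graphs with metric edge weights we obtain the factor $1.74$, against a known lower bound of $1.463$. When $\Delta$ and $\epsilon>0$ are fixed, we also obtain the factor $H_{\Delta-1}+\epsilon$.

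**Keywords:** Spanning tree, connected dominating set, facility location, approximation algorithm

## 1 Introduction

### 1.1 Problem Statement

An instance of the *minimum spanning tree with weighted inner nodes* (MSTI) problem is a connected undirected graph $G=(V,E)$ on $n\ge 3$ nodes, with nonnegative rational weights $w$ on its edges and nodes. For a spanning tree $T$, let $I_T$ be its set of non-leaf nodes and put
$$sti(T)=w(E(T))+w(I_T).$$
We want a tree of minimum sti-weight, and we denote this minimum by $msti(G)$. The instance is *metric* if $G$ is complete and its edge weights satisfy the triangle inequality. We write $\Delta$ for the maximum degree of $G$, and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

Li, Wang, Fleischer, Ge and Zhu [1] gave a $2(H_n-1)$-approximation and a $(\Delta-1)$-approximation for MSTI. With zero edge weights, MSTI is the weighted connected dominating set problem. For that special case Guha and Khuller [2] obtained $(1.35+\epsilon)\ln n$, and Zhou et al. [3] obtained $2H_\Delta$. If moreover all node weights are one, the factors $\ln\Delta+2$ [4] and $(1+\epsilon)(1+\ln(\Delta-1))$ [5] are known. Even then, a factor of $\ln\Delta-C\ln\ln\Delta$ is NP-hard to achieve, for some constant $C$ and all large $\Delta$ [6].

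For the metric MSTI, Li et al. gave a $3.106$-approximation and excluded factors below $1.463$ unless $NP\subseteq DTIME[n^{O(\log\log n)}]$. Their algorithm solves a facility location problem and then joins the open facilities by a tree. Metric facility location can now be approximated within $1.463\ldots+\epsilon$ (see [7] and its references). However, the analysis in [1] charges the optimal edges at least once for the clients and twice more for the tree. A better facility location algorithm therefore cannot bring that analysis below 3.

### 1.2 Our Results

For the metric MSTI we give a $1.74$-approximation (Theorem 1). The guarantee holds against a linear program that distinguishes the parent edges of leaves from those of inner nodes. We start with one call to the facility location algorithm of Jain et al. [8], using costs and demands derived from the LP solution. We then open further nodes one at a time. This second stage follows the greedy augmentation idea of [9, 10]. The new point is that it can be used to shorten the whole tree, including the edges between open nodes.

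For general graphs we give a $(1+H_{\Delta-2}+\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$ (Theorem 2). More precisely, up to a factor arbitrarily close to one, the algorithm pays once for each edge of an optimal tree. It pays $1+H_{q-2}$ times for an inner node that has degree $q$ in that tree. This also improves the bounds of [2, 3] for weighted connected dominating sets.

The algorithm is a local search with a harmonic potential. Such potentials were used by Traub and Zenklusen [11] for Steiner trees and by Gupta, Lee and Li [12] for set cover. Each of our moves is an ordinary minimum spanning tree computation. With larger moves, the factor becomes $H_{\Delta-1}+\epsilon$ for fixed $\Delta$ and $\epsilon$ (Theorem 3).

We write $[P]$ for the indicator of a statement $P$. We need the following consequence of Kruskal's algorithm.

**Fact 1.** *Let $F$ be a nonempty finite set in a metric space. Let $G_t[F]$ be the graph on $F$ that joins the pairs at distance at most $t$, and let $\kappa_t(F)$ be its number of components. A minimum spanning tree on $F$ has weight*
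$$mst(F)=\int_0^\infty(\kappa_t(F)-1)\,dt .$$

Section 2 treats the metric case, Section 3 general graphs, and Section 4 graphs of bounded degree. Section 5 lists what remains open.

## 2 A 1.74-Approximation for the Metric MSTI

Write $d(u,v)$ for the weight of the edge $uv$, with $d(v,v)=0$. Let $F\subseteq V$ be a nonempty set of *open* nodes. When $F$ is clear from the context, we put $\rho_j=d(j,F)$ and let $\phi(j)$ be a nearest open node to $j$, with $\phi(j)=j$ for $j\in F$.

Let $T(F)$ consist of a minimum spanning tree on $F$ and the edges $j\phi(j)$ for $j\notin F$. Its edge weight is
$$g(F)=mst(F)+\sum_{j\in V}\rho_j .$$
All inner nodes of $T(F)$ are open, so
$$sti(T(F))\le w(F)+g(F). \tag{1}$$
We abbreviate $F\cup\{v\}$ to $F+v$.

### 2.1 The Linear Program

Fix a root $r$. The variable $y_j\in[0,1]$ indicates that $j$ is an inner node. An *arc* is an ordered pair $(j,v)$ of distinct nodes. The variable $x_{jv}\ge0$ indicates that $j$ is a leaf with parent $v$, and $z_{jv}\ge0$ indicates that $j$ is an inner node with parent $v$. Put
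$$c_j=\sum_v d(j,v)x_{jv},\qquad b_j=\sum_v d(j,v)z_{jv},\qquad W=\sum_j(b_j+c_j).$$
The program $LP(r)$ minimizes $\sum_j w(j)y_j+W$ subject to the following constraints.

- $y_r=1$, and $x_{rv}=z_{rv}=0$ for all $v$.
- $\sum_v x_{jv}=1-y_j$ and $\sum_v z_{jv}=y_j$ for all $j\ne r$.
- For each $a\ne r$ there is a unit flow from $a$ to $r$. In this flow an arc $(j,v)$ carries at most $z_{jv}+[j=a]x_{jv}$, and at most $y_v$ enters any node $v$.

This linear program has polynomial size. If $r$ is an inner node of an optimal tree, that tree gives a feasible solution of value $msti(G)$.

Now fix a feasible solution. The flow from $a$ has to leave every set $K$ with $a\in K\subseteq V\setminus\{r\}$. Therefore
$$\sum_{v\notin K}\min\Big\{y_v,\ x_{av}+\sum_{j\in K}z_{jv}\Big\}\ge1 . \tag{2}$$
Since $\sum_v(x_{av}+z_{av})=1$, the case $K=\{a\}$ shows that $x_{av}+z_{av}\le y_v$.

### 2.2 Two Bounds on the Edge Weight

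The first bound is the usual moat argument for Steiner trees (cf. [13]), applied to our LP.

**Lemma 1.** *If $r\in F$, then $mst(F)\le 2\sum_{j\in V} b_j+2\sum_{j\in F}c_j$.*

*Proof.* Fix $t\ge 0$. For each component $Q$ of $G_t[F]$, let $K_Q=\{j\in V: d(j,Q)\le t/2\}$. By the triangle inequality these sets are pairwise disjoint. In particular, $j\in K_Q$ implies $\phi(j)\in Q$. So if an arc $(j,v)$ leaves $K_Q$, then
$$\rho_j\le t/2<d(v,\phi(j))\le\rho_j+d(j,v).$$
For each $Q$ that does not contain $r$, we have $r\notin K_Q$, and we apply (2) to $K_Q$ and some $a\in Q$. Adding these inequalities gives
$$\kappa_t(F)-1\le\sum_{(j,v)}\big(z_{jv}+[j\in F]x_{jv}\big)\,\big[\,2\rho_j\le t<2\rho_j+2d(j,v)\,\big].$$
Integrate over $t$ and use Fact 1. □

The second bound is the main one. It shows that opening a node sampled according to $y$ moves $g(F)$ towards $W$, apart from one error term for each node that is not open.

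**Lemma 2.** *If $r\in F$, then*
$$\sum_v y_v\big(g(F)-g(F+v)\big)\ \ge\ g(F)-W-\sum_{j\notin F}\min\{b_j,\ y_j\rho_j\}.$$

*Proof.* Fix $t\ge0$ and partition $V$ into *classes* as follows. Each node $j$ with $\rho_j>t$ is a class by itself. Each component $Q$ of $G_t[F]$ gives the class $\{j:\rho_j\le t,\ \phi(j)\in Q\}$. Let $q_t(F)$ be the number of classes. By Fact 1,
$$g(F)=\int_0^\infty(q_t(F)-1)\,dt. \tag{3}$$

Call an arc $(j,v)$ *short* if either $\rho_j>t$ and $d(j,v)\le t$, or $\rho_j+d(j,v)\le t$. Call it *long* otherwise. Let $n_t(v)$ be the number of classes that do not contain $v$ and have a short arc into $v$. We claim that
$$n_t(v)\le q_t(F)-q_t(F+v). \tag{4}$$

Let $p$ be the number of nodes $j\ne v$ with $d(j,v)\le t<\rho_j$. Let $p'$ be the number of components of $G_t[F]$ within distance $t$ of $v$. If $(j,v)$ is short and $\rho_j\le t$, then $d(\phi(j),v)\le t$, so the component of $\phi(j)$ is one of these $p'$ components. There are two cases.

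- If $\rho_v>t$, then $p'=0$ and $n_t(v)=p$. Opening $v$ replaces $p+1$ singleton classes by one new component.
- If $\rho_v\le t$, then the class of $v$ comes from one of the $p'$ components, so $n_t(v)\le p+p'-1$. Opening $v$ removes $p$ singleton classes and merges the $p'$ components into one. This includes $v\in F$, where $p=0$ and $p'=1$.

This proves (4).

For each class $K$ that does not contain $r$, choose $a\in K\cap F$ if possible, and otherwise let $a$ be the only node of $K$. In both cases an arc $(a,v)$ is long exactly when $d(a,v)>t$. Apply (2) to $K$ and $a$. Bound the minimum by $y_v$ if $K$ has a short arc into $v$, and by its second argument otherwise. Adding over the classes and using (4), we obtain
$$q_t(F)-1\le\sum_v y_v\big(q_t(F)-q_t(F+v)\big)+\sum_{(j,v):\,d(j,v)>t}x_{jv}+\sum_{(j,v)\text{ long}}z_{jv}.$$

An arc $(j,v)$ is long exactly for $t<\min\{\rho_j,d(j,v)\}$ and for $\rho_j\le t<\rho_j+d(j,v)$. Integrating and using (3) therefore gives
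$$g(F)\le\sum_v y_v\big(g(F)-g(F+v)\big)+W+\sum_j\sum_v z_{jv}\min\{\rho_j,d(j,v)\}.$$
The last inner sum is at most $\min\{b_j,y_j\rho_j\}$, and it vanishes for $j\in F$. □

### 2.3 The Algorithm

We use the following guarantee for the greedy facility location algorithm of [8]. We recall its proof, since we need it with demands and against fractional solutions.

**Lemma 3.** [8] *Given rational opening costs $f_v\ge0$ and demands $D_j>0$, one can find in polynomial time a nonempty set $F$ such that*
$$\sum_{v\in F}f_v+\sum_jD_j\,d(j,F)\le\sum_v f_v\hat y_v+2\sum_{j,v}D_j\,d(j,v)\,\hat x_{jv}$$
*whenever $\sum_v\hat x_{jv}=1$ and $0\le\hat x_{jv}\le\hat y_v$ for all $j,v\in V$.*

*Proof.* Start with $F=\emptyset$, let a time $t$ grow from $0$, and put $\pi_j=\min\{t,d(j,F)\}$. Open a node $v\notin F$ as soon as $\sum_jD_j(\pi_j-d(j,v))^+=f_v$, one node at a time. Let $t_j$ be the first time at which $t\ge d(j,F)$, and stop at time $\max_jt_j$. There are at most $2n$ events, and each is found by solving piecewise linear equations.

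An opening does not change $\sum_{v\in F}f_v+\sum_jD_j\pi_j$. Hence the final cost is $\sum_jD_jt_j$. Also, $\sum_iD_i(\pi_i-d(i,v))^+\le f_v$ holds for all $v$ at all times.

Fix $v$ and a nonempty set $S\subseteq V$, and write $d_i=d(i,v)$. For $j\in S$, consider time $t_j$ before any opening at that time. Then $\pi_i=t_j$ if $t_i\ge t_j$. For all $i$, the triangle inequality gives $\pi_i\ge t_j-d_i-d_j$. Thus
$$t_j\sum_{i\in S}D_i\le f_v+\sum_{i\in S:\,t_i\ge t_j}D_id_i+\sum_{i\in S:\,t_i<t_j}D_i(2d_i+d_j).$$
Multiply by $D_j$ and add over $j\in S$. Two distinct nodes $i,j$ together contribute at most $2D_iD_j(d_i+d_j)$ to the right side. Dividing by $\sum_{i\in S}D_i$, we get $\sum_{j\in S}D_j(t_j-2d_j)\le f_v$.

As $S$ is arbitrary, $\sum_jD_j(t_j-2d(j,v))^+\le f_v$. It follows that $\sum_jD_j\hat x_{jv}(t_j-2d(j,v))\le f_v\hat y_v$, and we add this over $v$. □

We now set the parameters. Let
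$$\lambda=1.74,\qquad N=n+60,\qquad \delta=0.74/N.$$
For $0\le k\le N$ define
$$\alpha_k=(1-\delta)^k,\qquad\beta_{j,k}=(1-\delta y_j)^k,$$
$$\gamma_{j,0}=0,\qquad\gamma_{j,k}=(1-\delta y_j)\gamma_{j,k-1}+\delta\alpha_{k-1}\quad(k\ge1).$$
By induction, $(1-y_j)\gamma_{j,k}=\beta_{j,k}-\alpha_k$. We omit the index $k$ when $k=N$. Put
$$s_j=\frac{1-\lambda y_j}{(1-y_j)\beta_j}\quad\text{if }y_j<1/\lambda,\qquad s_j=0\quad\text{otherwise}.$$
Bernoulli's inequality gives $(1-y_j)\beta_j\ge(1-y_j)(1-0.74y_j)\ge1-\lambda y_j$, so $0\le s_j\le1$.

These numbers come from a random experiment. First $j$ is opened with probability $1-s_j(1-y_j)$. Then, in each of $N$ steps, it is opened with probability $\delta y_j$. It ends up open with probability $\min\{1,\lambda y_j\}$. The algorithm imitates this experiment deterministically, by the method of pessimistic estimators [14].

For each node $j$ we fix one of the two error terms of Lemma 2:
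$$\mu_j(u,\rho)=\begin{cases}b_ju&\text{if }(1-y_j)b_j\le2y_jc_j,\\ y_j\rho&\text{otherwise.}\end{cases}$$
Here $u$ stands for $[j\notin F]$ and $\rho$ for $d(j,F)$. The share of $j$ in the final cost will be bounded by the affine function
$$\Lambda_j(u,\rho)=w(j)(1-\beta_ju)+\alpha\big(\rho+2b_j+2c_j(1-u)\big)+(1-\alpha)(b_j+c_j)+\gamma_j\mu_j(u,\rho).$$
Let $\Lambda(F)=\sum_j\Lambda_j([j\notin F],d(j,F))$.

**Lemma 4.** *One can find in polynomial time a set $F_0\ni r$ with*
$$\Lambda(F_0)\le\sum_j\Lambda_j\big(s_j(1-y_j),\,2s_jc_j\big).$$

*Proof.* Write $\Lambda_j(u,\rho)=B_j+A_j(1-u)+D_j\rho$. Then $D_j\ge\alpha>0$. Define
$$\hat y_j=\hat x_{jj}=1-s_j(1-y_j),\qquad \hat x_{jv}=s_jx_{jv}\quad(v\ne j).$$
We have $\sum_v\hat x_{jv}=1$, and $\hat x_{jv}\le y_v\le\hat y_v$ for $v\neq j$. Moreover $\sum_vd(j,v)\hat x_{jv}=s_jc_j$.

Let $Z=\{r\}\cup\{j:A_j<0\}$. Apply Lemma 3 with $f_j=0$ for $j\in Z$ and $f_j=A_j$ otherwise, and add $Z$ to the result to get $F_0$. For $j\in Z$ we have $A_j\le A_j\hat y_j$, because $\hat y_r=1$ and $\hat y_j\le1$. Hence
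$$\sum_{j\in F_0}A_j+\sum_jD_jd(j,F_0)\le\sum_jA_j\hat y_j+\sum_j2D_js_jc_j .$$
Adding $\sum_jB_j$ to both sides gives the claim. □

Given $F_0$, put $m_j=\mu_j(1,d(j,F_0))$. For $F\supseteq F_0$, the estimator with $k$ steps remaining is
$$\Psi_k(F)=w(V)-\sum_{j\notin F}\beta_{j,k}w(j)+\alpha_kg(F)+(1-\alpha_k)W+\sum_{j\notin F}\gamma_{j,k}m_j .$$

**Algorithm 1** $(G)$, for metric instances

```
for each r in V
    solve LP(r)
    compute F_0 by Lemma 4 and set F = F_0
    for k = N, N-1, ..., 1
        choose v in V that minimizes Ψ_{k-1}(F + v)
        F = F + v
    T_r = T(F)
return a tree T_r of smallest sti-weight
```

### 2.4 Analysis of the Approximation Factor

**Lemma 5.** *For each root $r$, $sti(T_r)\le\Lambda(F_0)$.*

*Proof.* We have $m_j[j\notin F_0]=\mu_j([j\notin F_0],d(j,F_0))$. Together with Lemma 1, this gives $\Psi_N(F_0)\le\Lambda(F_0)$. Also $\Psi_0(F)=w(F)+g(F)$. By (1), it suffices to show that $\min_v\Psi_{k-1}(F+v)\le\Psi_k(F)$ for all $F\supseteq F_0$ and $k\geq1$.

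Choose each $v\ne r$ with probability $\delta y_v$, and choose $r$ with the remaining probability. This is possible because $\delta n<1$, and choosing $r$ does not change $F$. Since $F\supseteq F_0$, we have $\min\{b_j,y_jd(j,F)\}\le m_j$. So Lemma 2 gives
$$\mathbb E\,g(F+v)\le(1-\delta)g(F)+\delta W+\delta\sum_{j\notin F}m_j .$$
A node $j\notin F$ stays outside $F+v$ with probability $1-\delta y_j$. The definitions of $\alpha_k$, $\beta_{j,k}$ and $\gamma_{j,k}$ now give $\mathbb E\,\Psi_{k-1}(F+v)\le\Psi_k(F)$. □

It remains to compare the bound of Lemma 4 with the LP value, one node at a time.

**Lemma 6.** *For every $j$, $\ \Lambda_j\big(s_j(1-y_j),2s_jc_j\big)\le\lambda\,(w(j)y_j+b_j+c_j)$.*

*Proof.* We drop the index $j$. The left side equals
$$w\big(1-\beta s(1-y)\big)+(1+\alpha)(b+c)+\Gamma,$$
where
$$\Gamma=2\alpha syc+\gamma s\min\{(1-y)b,\,2yc\}.$$
By the choice of $s$, the first term is $w\min\{1,\lambda y\}$. Moreover $\alpha\le e^{-0.74}<0.4772$. So it suffices to prove
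$$\Gamma\le0.2628\,(b+c). \tag{5}$$

If $y=0$ or $y\ge1/\lambda$, then $\Gamma=0$. Otherwise put $\theta=\alpha/\beta$. From $(1-y)\gamma=\beta-\alpha$ we get
$$\Gamma=\frac{1-\lambda y}{1-y}\Big(2y\theta c+(1-\theta)\min\Big\{b,\frac{2yc}{1-y}\Big\}\Big).$$
As a function of $(b,c)$, this is linear on each of the two cones into which the ray through $(2y,1-y)$ divides the nonnegative quadrant. It vanishes at $(1,0)$. We therefore only need to check (5) at $(0,1)$ and at $(2y,1-y)$. At these two points $\Gamma/(b+c)$ equals
$$2y\,\frac{1-\lambda y}{1-y}\,\theta\qquad\text{and}\qquad\frac{2y}{1+y}\cdot\frac{1-\lambda y}{1-y}\,(1-y\theta). \tag{6}$$

Next we bound $\theta=\big(\frac{1-\delta}{1-\delta y}\big)^N$. We have
$$\frac{1-\delta}{1-\delta y}\le 1-\delta(1-y),\qquad \frac{1-\delta y}{1-\delta}=1+\frac{\delta(1-y)}{1-\delta}.$$
Since $\delta<1/75$, it follows that $e^{-0.75(1-y)}\le\theta\le e^{-0.74(1-y)}$. The two numbers in (6) are thus at most
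$$\psi_1(y)=2y\,\frac{1-\lambda y}{1-y}\,e^{-0.74(1-y)},\qquad \psi_2(y)=\frac{2y}{1+y}\cdot\frac{1-\lambda y}{1-y}\big(1-ye^{-0.75(1-y)}\big).$$

On $(0,1/\lambda)$ the functions
$$y,\qquad\frac y{1+y},\qquad\frac{1-\lambda y}{1-y}=\lambda-\frac{\lambda-1}{1-y},\qquad 1-ye^{-0.75(1-y)}$$
are positive and concave. Hence $\ln\psi_1$ and $\ln\psi_2$ are concave, and each lies below its tangents.

For $\psi_1$ we take the tangent at $3/8$, where
$$\psi_1=0.417e^{-0.4625}<0.2626,\qquad(\ln\psi_1)'=\frac83-\frac{1.74}{0.3475}+\frac85+0.74\in(-0.001,0).$$
This gives $\psi_1(y)\le0.2626\,e^{0.000375}<0.2628$ on the whole interval.

For $\psi_2$ we take the tangent at $5/18$. With $\xi=e^{-13/24}=0.58177\ldots$, the values there are
$$\psi_2=\frac{93}{299}\Big(1-\frac{5\xi}{18}\Big)<0.2608,$$
$$(\ln\psi_2)'=\frac{18}5-\frac{18}{23}-\frac{522}{155}+\frac{18}{13}-\frac{29\xi/24}{1-5\xi/18}\in(-0.005,0).$$
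This gives $\psi_2(y)\le0.2608\,e^{0.0014}<0.2628$ on the whole interval, and (5) follows. □

**Theorem 1.** *Algorithm 1 is a deterministic polynomial time $1.74$-approximation algorithm for the metric MSTI. Its output has sti-weight at most $1.74$ times the smallest optimal value of the programs $LP(r)$.*

*Proof.* By Lemmas 4, 5 and 6, $sti(T_r)$ is at most $1.74$ times the value of $LP(r)$. For an inner node $r$ of an optimal tree, this value is at most $msti(G)$. For each root we solve one linear program, apply Lemma 3 once, and evaluate the estimator $O(n^2)$ times. All numbers involved are rationals of polynomial size. □

## 3 A $(1+H_{\Delta-2}+\epsilon)$-Approximation for the General MSTI

The $(\Delta-1)$-approximation of [1] adds the weight of each node to all its incident edges and computes a minimum spanning tree. We add only a fraction of each node weight, and we find suitable fractions by local search.

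### 3.1 The Local Search

For integers $q\ge1$ put $h(q)=H_{q-1}$. The potential of a spanning tree is
$$\Phi(T)=w(E(T))+\sum_uh(\deg_T(u))\,w(u).$$
For integers $p\geq1$ let $\sigma(p)=1/\max\{1,p-1\}$. Since $h(q+1)-h(q)=1/q$, we have
$$h(q)\le h(p)+\sigma(p)(q-p)\qquad\text{for all integers }p,q\ge1. \tag{7}$$

For a vector $p\in\{1,\dots,n\}^V$, let $M(p)$ be a minimum spanning tree of $G$ for the edge weights
$$w(uv)+\sigma(p_u)w(u)+\sigma(p_v)w(v).$$
Up to a constant that does not depend on the tree, the weight of a spanning tree $T'$ under these edge weights is
$$\Phi_p(T')=w(E(T'))+\sum_u\big(h(p_u)+\sigma(p_u)(\deg_{T'}(u)-p_u)\big)w(u).$$
Together with (7), this shows that for every spanning tree $T'$,
$$\Phi(M(p))\le\Phi_p(M(p))\le\Phi_p(T'). \tag{8}$$

The algorithm has two parameters, an integer $L\ge1$ and a tolerance $\eta\in(0,1)$.

**Algorithm 2** $(G,L,\eta)$

```
T = M(1, ..., 1)
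while some p differs from the degree vector of T in at most L entries
      and satisfies Φ(M(p)) < Φ(T) - η·sti(T)/n
    T = M(p)
return T
```

**Lemma 7.** *Algorithm 2 computes $O(n^{2L+2}/\eta)$ minimum spanning trees.*

*Proof.* Apply (8) with $p=(1,\dots,1)$ and an optimal tree $T'$. This shows that the initial potential is at most $n\cdot msti(G)$. The potential is nonnegative, and each iteration lowers it by more than $\eta\cdot msti(G)/n$. So there are at most $n^2/\eta$ iterations. Each tests at most $n^{2L}$ vectors. □

### 3.2 Analysis of the Approximation Factor

We use a multiple exchange property of matroid bases, due to Greene and Magnanti [15]. Here we identify trees with their edge sets, and we treat an edge common to both trees as two parallel edges.

**Lemma 8.** [15] *Let $T$ and $T^*$ be spanning trees, and let $S_1,\dots,S_l$ partition $T^*$, with empty parts allowed. There is a partition $R_1,\dots,R_l$ of $T$ such that every $(T\setminus R_i)\cup S_i$ is a spanning tree.*

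*Proof.* Let $\mathrm{rk}$ be the graphic rank function. The sets $R\subseteq T$ for which $(T\setminus R)\cup S_i$ is a spanning tree are the bases of a matroid on $T$. This matroid is obtained by contracting $S_i$, restricting to $T$, and taking the dual. Its rank function is
$$\mathrm{rk}_i(A)=\mathrm{rk}((T\setminus A)\cup S_i)-\mathrm{rk}(T\setminus A).$$
By submodularity, for every $A\subseteq T$,
$$\sum_i\mathrm{rk}_i(A)\ge\mathrm{rk}((T\setminus A)\cup T^*)-\mathrm{rk}(T\setminus A)=|A|.$$
By the matroid partition theorem [16], this condition implies that $T$ can be partitioned into sets $R_i$ that are independent in the respective matroids. We have $|R_i|\le\mathrm{rk}_i(T)=|S_i|$, and both sides add up to $n-1$. So every $R_i$ is a basis. □

**Lemma 9.** *Let $T$ be the output of Algorithm 2. Let $T^*$ be any spanning tree, rooted at one of its leaves, and put $k_u=\deg_{T^*}(u)-1$. Partition $V$ into sets $U_1,\dots,U_l$ of size at most $L$. Let $Z$ be the set of inner nodes of $T^*$ whose parent lies in a different part. Then*
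$$(1-\eta)\,sti(T)\le w(E(T^*))+\sum_{u\in I_{T^*}\setminus Z}H_{k_u}w(u)+\sum_{u\in Z}(1+H_{k_u-1})\,w(u).$$

*Proof.* Let $S_i$ consist of the edges of $T^*$ from nodes of $U_i$ to their children. Take the sets $R_i$ from Lemma 8, and put $T_i=(T\setminus R_i)\cup S_i$. Over all $i$, every edge of $T^*$ is added once and every edge of $T$ is removed once.

Let the vector $p^i$ agree with the degrees of $T_i$ on $U_i$, and with those of $T$ elsewhere. The algorithm has stopped, so (8) gives
$$-\eta\cdot sti(T)/n\le\Phi(M(p^i))-\Phi(T)\le\Phi_{p^i}(T_i)-\Phi(T).$$
Adding these $l\le n$ inequalities yields
$$-\eta\cdot sti(T)\le w(E(T^*))-w(E(T))+\sum_uC_uw(u), \tag{9}$$
with coefficients $C_u$ that we now compute.

Let $u\in U_i$ have degrees $q$, $q'$ and $q^*$ in $T$, $T_i$ and $T^*$, respectively. Its degree changes in the $l$ trees add up to $q^*-q$. Those in the trees other than $T_i$ therefore add up to $q^*-q'$. Hence
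$$C_u=h(q')-h(q)+\sigma(q)(q^*-q').$$

Suppose first that $u$ is a leaf of $T^*$. By (7),
$$C_u\le\sigma(q)(1-q)=-[q\ge2].$$

Now let $u$ be an inner node of $T^*$. It has $k=k_u\ge1$ children, and all the edges to them lie in $T_i$. So $q'=k+a$ for an integer $a\ge0$. If $u\notin Z$, the parent edge of $u$ also lies in $T_i$, and then $a\ge1$. We have
$$C_u=H_{k+a-1}-H_{q-1}+\sigma(q)(1-a).$$

- If $a=0$, then $\sigma(q)\le1$ and $H_{q-1}\ge[q\ge2]$ give $C_u\le1+H_{k-1}-[q\ge2]$.
- If $a\ge1$, then $H_{k+a-1}-H_k\le H_a-1$ by termwise comparison. By (7), $H_a\le H_{q-1}+\sigma(q)(a+1-q)$. Together these give
$$C_u\le H_k-1+\sigma(q)(2-q)\le H_k-[q\ge2].$$

Note that $H_k\le1+H_{k-1}$, so the first bound covers all $u\in Z$. Substitute these bounds into (9). The terms $-[q\ge2]\,w(u)$ add up to $-w(I_T)$, and the lemma follows. □

**Theorem 2.** *With $L=1$, Algorithm 2 returns a tree $T$ such that, for every spanning tree $T^*$,*
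$$(1-\eta)\,sti(T)\le w(E(T^*))+\sum_{u\in I_{T^*}}\big(1+H_{\deg_{T^*}(u)-2}\big)w(u).$$
*Consequently, for every $\epsilon\in(0,1)$, MSTI has a deterministic $(1+H_{\Delta-2}+\epsilon)$-approximation that runs in time polynomial in the input size and $1/\epsilon$. In particular, it has a polynomial time $(\ln(\Delta-1)+1.58)$-approximation.*

*Proof.* Apply Lemma 9 to the partition of $V$ into single nodes. For the second statement, let $T^*$ be optimal and take $\eta=\epsilon/(2n)$. Since $1+H_{\Delta-2}\le n$, we have
$$\frac{1+H_{\Delta-2}}{1-\eta}\le1+H_{\Delta-2}+\epsilon.$$
Lemma 7 bounds the running time. For the last statement, take $\epsilon=0.002$ and use $H_{\Delta-2}<\ln(\Delta-1)+0.578$. □

## 4 An $(H_{\Delta-1}+\epsilon)$-Approximation for Bounded Degree

In Lemma 9, only the nodes of $Z$ are charged more than $H_{\Delta-1}$ times. When $\Delta$ is bounded, we can make $Z$ light by cutting the optimal tree at regularly spaced levels. The same device appears in the analysis of restricted Steiner trees by Borchers and Du [17].

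**Theorem 3.** *For every fixed $\Delta\ge2$ and fixed $\epsilon>0$, MSTI has a deterministic polynomial time $(H_{\Delta-1}+\epsilon)$-approximation on graphs of maximum degree $\Delta$.*

*Proof.* We may assume $\epsilon<1$. Put $k=\lceil2/\epsilon\rceil$, and run Algorithm 2 with $L=\Delta^k$ and $\eta=\epsilon/(4\Delta)$. By Lemma 7, this takes polynomial time.

Root an optimal tree $T^*$ at a leaf. For some residue $i$, the inner nodes whose depth is congruent to $i$ modulo $k$ have total weight at most $w(I_{T^*})/k$. Delete the parent edges of all non-root nodes at these depths. Each remaining component has at most $k$ levels, and hence at most $L$ nodes.

Use these components as the partition in Lemma 9. Then $w(Z)\le w(I_{T^*})/k$, and so
$$(1-\eta)\,sti(T)\le w(E(T^*))+\Big(H_{\Delta-1}+\frac1k\Big)w(I_{T^*})\le\Big(H_{\Delta-1}+\frac\epsilon2\Big)msti(G).$$
Since $H_{\Delta-1}+\epsilon/2\le\Delta$, dividing by $1-\eta$ raises the factor by at most $2\eta\Delta=\epsilon/2$. □

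For $\Delta=3$ and $\Delta=4$ the factors are $3/2+\epsilon$ and $11/6+\epsilon$, where the bound $\Delta-1$ gives $2$ and $3$.

## 5 Conclusion

For general graphs, Theorem 2 and the lower bound of [6] determine the best polynomial time approximation factor for MSTI up to an additive $O(\log\log\Delta)$, assuming $P\ne NP$. Our proof of the sharper factor $H_{\Delta-1}+\epsilon$ needs $\Delta$ to be fixed.

For the metric MSTI the factor drops from $3.106$ to $1.74$, but a gap to the lower bound $1.463$ remains. The first stage of our algorithm bounds the tree on the open nodes only through Lemma 1. It would be interesting to know whether the recent facility location algorithms (see [7]) can be made to shorten this tree as well, and whether the metric MSTI is strictly harder to approximate than facility location.
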